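# Hidden-Sign Single-Point Zeroth-Order Algorithm and Minimax Rates for Locally Private Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** A single-point zeroth-order method reads each sample once, at a randomly perturbed point. This paper asks how much local differential privacy is gained by keeping that point secret. We hide only the sign of the perturbation and quantize the observed value to one bit. For bounded Lipschitz losses, the resulting estimator is private and has the same mean and worst-case second moment as the classical one. We use it in a compressed momentum algorithm for distributed nonconvex optimization. For bounded losses, smooth strongly convex objectives and small $\delta$, we prove that the minimax error of $(\varepsilon,\delta)$-locally private protocols with $N$ samples in dimension $d$ is of order
$$\min\Big\{1,\ \frac{d}{\sqrt N}+\frac{d\,\min\{d,\log(1/\delta)\}}{N\varepsilon^2}\Big\}.$$
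If the query points are revealed, it is $\min\{1,d/(\varepsilon\sqrt N)\}$. In particular, pure and approximate local privacy have different sample complexities under single-point feedback. Matching bounds are also proved for losses with only $p\ge2$ moments.

## 1. Introduction

In distributed optimization, agents minimize an average of local costs by exchanging messages with their neighbors. The data often come from users who try one decision and report one score. An algorithm must then work without gradients, communicate little and protect each user.

The basic tool for such feedback is the single-point zeroth-order (ZO) estimator of Flaxman et al. (2005). For smooth strongly convex objectives, the optimal error from $N$ noisy values is of order $d/\sqrt N$ (Shamir, 2013; Akhavan et al., 2020). Mhanna and Assaad (2023) obtained the rate $T^{-1/3}$ for distributed nonconvex problems. Chen et al. (2025) combined the estimator with compressed gossip and momentum (Koloskova et al., 2019; Singh et al., 2021). Their model has three features: sample losses have bounded second moments, every sample loss is Lipschitz, and perturbations are drawn locally. We ask how much privacy these features can provide.

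The usual ZO estimators are not private by themselves (Gupta et al., 2025). The established locally private method for one-point feedback adds noise to the value observed at a known point (Zheng et al., 2020). This multiplies the error by $1/\varepsilon$, giving $\tilde{\mathcal O}(1/(\varepsilon\sqrt N))$ for smooth strongly convex losses in fixed dimension. With two evaluations, one can instead privatize a finite difference, which is small by concentration (Zhang et al., 2024). Closest in spirit, Wang and Tang (2026) derive privacy from the random direction of a directional-derivative estimator. Neither a difference nor a derivative is available from one evaluation. Compressors can also supply privacy, as in the $(0,\delta)$ guarantee of Xie et al. (2026).

In this paper, we borrow the idea of Warner (1965) that a respondent secretly chooses which of two questions to answer. Here the questions are the losses at two opposite perturbations. The contributions are as follows.

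- We construct a one-bit single-point estimator whose privacy improves as the smoothing radius shrinks (Theorem 1). In a compressed momentum algorithm it gives the nonconvex rate $(d^2/(nT))^{p/(3p+1)}$ under $p$ moments. The privacy level enters only a term of lower order in $T$ (Corollary 1).
- We determine the strongly convex minimax rate over all sequential locally private single-point protocols, up to constants, jointly in $d,N,\varepsilon,\delta$ and $p$ (Theorem 3). We do the same for protocols that reveal their queries, which shows that the approach of Zheng et al. (2020) cannot attain our rate.
- We show that pure privacy can need a factor $d/\log d$ more samples than approximate privacy, also for nonconvex objectives (Corollary 2). This contrasts with the usual local model, where a small $\delta$ brings essentially no benefit (Bun et al., 2019; Duchi and Rogers, 2019).

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. $\mathbb B$ and $\mathbb S$ are the closed unit ball and the unit sphere of $\mathbb R^d$. The projection of $y$ onto $[-B,B]$ is $[y]_B$, and $y_+=\max\{y,0\}$. A bar denotes an average over agents. Exponents involving $p=\infty$ are understood as limits.

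## 2. Preliminaries and problem formulation

### 2.1 Problem Formulation

A network of $n$ agents seeks a stationary point of
$$f(x)=\frac1n\sum_{i=1}^nF_i(x),\qquad F_i(x)=\mathbb E_{h\sim\mathcal D_i}[h(x)].$$
A sample is a random loss $h:\mathbb R^d\to\mathbb R$. Samples are independent, and each can be evaluated at one point only.

**Assumption 1.** For some $p\in[2,\infty]$, $\|h(x)\|_{L^p}\le G$ for every $x$ and every $\mathcal D_i$.

**Assumption 2.** Every sample $h$ is $L$-Lipschitz.

**Assumption 3.** Every $F_i$ has an $M$-Lipschitz gradient.

**Remark 1.** Zero-mean observation noise that does not depend on the query is a random constant added to $h$. The assumptions of Chen et al. (2025) on the losses and the noise therefore correspond to $p=2$.

### 2.2 Graph Theory

The agents communicate over a connected undirected graph. Its mixing matrix $\mathbf W=[W_{ij}]$ is symmetric and doubly stochastic, with spectral gap $\rho=1-\|\mathbf W-\mathbf 1\mathbf 1^\top/n\|\in(0,1]$.

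### 2.3 Compression Operators

Messages pass through a compressor $\mathcal C$, which uses fresh randomness at each call. For some $\omega\in(0,1]$ and all $x$,
$$\mathbb E\|x-\mathcal C(x)\|^2\le(1-\omega)\|x\|^2 .$$

### 2.4 Locally Private Zeroth-Order Optimization

**Definition 1.** A *single-point randomizer* draws a query $w$ independently of $h$, reads $y=h(w)$, and releases $Z\sim K(\cdot\mid w,y)$ for some Markov kernel $K$. Let $P_h$ be the law of $Z$. The randomizer is $(\varepsilon,\delta)$-*private* if
$$P_h(E)\le e^\varepsilon P_{h'}(E)+\delta \tag{1}$$
for all events $E$ and all $L$-Lipschitz $h,h'$. It is *open* if $w$ is a function of $Z$.

**Definition 2.** A *private protocol* with $N$ samples has $N$ steps. Each step selects an agent and an $(\varepsilon,\delta)$-private randomizer, using earlier releases and public randomness. The randomizer is applied to a fresh sample of that agent. The output $x_{\rm out}$ is computed from the releases and the public randomness. The protocol is *open* if all its randomizers are open.

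Throughout, $\varepsilon\in(0,1]$, $\delta\in[0,1]$ and
$$k=\min\{d,\ 4\log(4/\delta)\},$$
with $k=d$ in the *pure* case $\delta=0$.

**Remark 2.** This is the sequentially interactive local model (Duchi et al., 2018), restricted to one evaluation per sample. The owner of a sample runs the randomizer and need not trust any agent. Procedures that pool the raw values of several samples lie outside the model.

## 3. Main results

Section 3.1 presents the algorithm, Section 3.2 establishes its privacy and convergence, and Section 3.3 gives the minimax rates.

### 3.1 Algorithm Description

Fix a smoothing radius $\gamma>0$ and a quantizer range $B\ge G$. At a point $x$, draw independently a public direction $u$ uniform on $\mathbb S$, a secret uniform sign $s\in\{-1,1\}$, and a secret dither $\zeta$ uniform on $[-B,B]$. Release $(u,z)$ and form $g$, where
$$z=s\cdot\operatorname{sgn}\big(h(x+\gamma su)-\zeta\big),\qquad g=\frac{dB}{\gamma}\,z\,u. \tag{2}$$
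This is a single-point randomizer. Since $\mathbb E\operatorname{sgn}(y-\zeta)=[y]_B/B$,
$$\mathbb E[z\mid u,h]=a_h(u):=\frac{[h(x+\gamma u)]_B-[h(x-\gamma u)]_B}{2B}. \tag{3}$$
Only one value is read, but the law of the bit depends on $h$ only through a difference of two nearby values. That difference is small for every Lipschitz loss.

Algorithm 1 inserts (2) into the update rule of Chen et al. (2025).

**Algorithm 1: Hidden-Sign Compressed Momentum Algorithm**

**Input:** $T,\gamma,B,\eta,\gamma_x$ and $\beta\in[0,1)$.

**Initialization:** $x_{i,0}=\hat x_{i,0}=x_0$ and $m_{i,-1}=0$.

For $t=0,\dots,T-1$, each agent $i$ does the following.

1. Obtain $g_{i,t}$ from (2) at $x_{i,t}$, with a fresh sample and fresh randomness.
2. Set $m_{i,t}=\beta m_{i,t-1}+g_{i,t}$ and $x_{i,t+1/2}=x_{i,t}-\eta(\beta m_{i,t}+g_{i,t})$.
3. Broadcast $\mathcal C(x_{i,t+1/2}-\hat x_{i,t})$. Agent $i$ and its neighbors add this message to $\hat x_{i,t}$ to obtain $\hat x_{i,t+1}$.
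4. Set $x_{i,t+1}=x_{i,t+1/2}+\gamma_x\sum_jW_{ij}(\hat x_{j,t+1}-\hat x_{i,t+1})$.

### 3.2 Supporting Lemmas, Privacy and Convergence

Define
$$V=\frac{d^2B^2}{\gamma^2},\qquad b=M\gamma+L\Big(\frac GB\Big)^p,\qquad \alpha=\frac{\eta}{1-\beta},\qquad \Gamma=\frac{64}{\rho^2\omega}+\frac1{1-\beta},$$
where $b=M\gamma$ if $p=\infty$.

**Lemma 1** (Estimator). *Under Assumptions 1–3, the estimator (2) with $h\sim\mathcal D_i$ satisfies $\|g\|^2=V$ and $\|\mathbb Eg-\nabla F_i(x)\|\le b$.*

**Lemma 2** (Consensus error). *If $\gamma_x=\rho\omega/32$, then for every $t$,*
$$\frac1n\sum_{i=1}^n\mathbb E\|x_{i,t}-\bar x_t\|^2\le\Big(\frac{64}{\rho^2\omega}\Big)^2\alpha^2V .$$

**Proof.** Both lemmas are proved in Appendix 6.2.

**Theorem 1** (Privacy). *The randomizer (2) is $(\varepsilon,\delta)$-private whenever*
$$B\ge\frac{3\gamma L}{\varepsilon}\sqrt{\frac kd}. \tag{4}$$
*Algorithm 1 is then a private protocol with $N=nT$ samples.*

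**Proof.** See Appendix 6.3.

**Theorem 2** (Convergence). *Let Assumptions 1–3 hold, $\gamma_x=\rho\omega/32$ and $\alpha\le1/M$. Then*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar x_t)\|^2\le\frac{8G}{\alpha T}+\frac{2M\alpha V}{n}+4b^2+6M^2\Gamma^2\alpha^2V. \tag{5}$$

From now on we take $G=L=M=1$. For $\gamma\le1$, the choice
$$B=\max\big\{\gamma^{-1/p},\ 3\gamma\varepsilon^{-1}\sqrt{k/d}\big\} \tag{6}$$
satisfies (4) and gives
$$b\le2\gamma,\qquad V=\max\big\{d^2\gamma^{-2-2/p},\ 9dk/\varepsilon^2\big\}. \tag{7}$$

**Corollary 1.** *In Theorem 2, let $nT\ge d^2$, $\gamma=(d^2/(nT))^{1/(6+2/p)}$, $B$ as in (6), and $\alpha=\min\{1,\sqrt{n/(TV)}\}$. Then Algorithm 1 is $(\varepsilon,\delta)$-private and, with an absolute implied constant,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar x_t)\|^2=\mathcal O\bigg(\Big(\frac{d^2}{nT}\Big)^{\frac p{3p+1}}+\frac1\varepsilon\sqrt{\frac{dk}{nT}}+\frac{\Gamma^2n}{T}\bigg).$$

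**Proof.** Theorem 2 and Corollary 1 are proved in Appendix 6.4.

**Remark 3.** For bounded losses, the nonprivate exponent $1/3$ is retained under pure privacy even when $\varepsilon$ decreases like $T^{-1/6}$. For $p=2$ the exponent is $2/7$. This lies between the nonprivate exponents $1/4$ of Chen et al. (2025) and $1/3$ of Mhanna and Assaad (2023).

### 3.3 Minimax Rates

We consider two classes of problems.

- The class **nc** contains all problems satisfying Assumptions 1–3. Any output in $\mathbb R^d$ is allowed.
- The class **sc** contains those for which $f$ is also $\mu$-strongly convex on $\mathbb B$ and has a stationary point in $\mathbb B$. The output must lie in $\mathbb B$.

Queries are unrestricted in both classes. For each class, let
$$\mathcal R=\inf_{\text{private protocols}}\ \sup_{\text{problems}}\ \mathbb E\|\nabla f(x_{\rm out})\|^2,$$
and let $\mathcal R^{\rm open}$ be the same quantity for open protocols.

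**Theorem 3.** *There is an absolute constant $\mu_0>0$ with the following property. Let $\mu\in(0,\mu_0]$, $p\in[2,\infty]$, $n,d,N\ge1$ and $0\le\delta\le\min\{\varepsilon^3,1/N\}$. Then, up to factors depending only on $\mu$,*
$$\mathcal R_{\rm sc}\asymp\min\Big\{1,\ \Big(\frac{d^2}{N}\Big)^{\frac p{2p+1}}+\frac{dk}{N\varepsilon^2}\Big\}, \tag{8}$$
$$\mathcal R^{\rm open}_{\rm sc}\asymp\min\Big\{1,\ \Big(\frac{d^2}{N\varepsilon^2}\Big)^{\frac p{2p+1}}\Big\}. \tag{9}$$
*Projected stochastic gradient descent with the estimator (2) attains (8). The lower bounds in (8) and (9) also hold for $\mathcal R_{\rm nc}$ and $\mathcal R_{\rm nc}^{\rm open}$, respectively.*

**Corollary 2.** *Fix the network, the compressor, $\beta$ and a sufficiently small target value of $\mathbb E\|\nabla f(x_{\rm out})\|^2$. Let $\delta\le\varepsilon^3/d^2$. The number of samples needed to reach the target on the class nc is*
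$$\Theta\Big(d^2+\frac{dk}{\varepsilon^2}\Big)\ \text{ for private protocols},\qquad \Theta\Big(\frac{d^2}{\varepsilon^2}\Big)\ \text{ for open ones}.$$
*Algorithm 1 attains the first order.*

**Proof.** Both results are proved in Appendix 6.6.

**Remark 4.** Take $\varepsilon=d^{-1/2}$. Corollary 2 gives $\Theta(d^2\log d)$ samples for $\delta=d^{-4}$ and $\Theta(d^3)$ for $\delta=0$. The conversion from approximate to pure privacy of Bun et al. (2019) does not apply, because it computes likelihoods of the randomizer from the full input. A second evaluation would remove the obstacle: one could compute $a_h(u)$, clip it to $[-\varepsilon/3,\varepsilon/3]$ and then draw $z$. Under (4), that randomizer is purely private and within total variation $\delta$ of (2).

**Remark 5.** For bounded losses, the first term of (8) is the nonprivate optimum. For $p=2$, privacy lowers the exponent from $1/2$ to $2/5$, but the leading term still does not depend on $\varepsilon$. For $p=\infty$, the lower bounds use (1) only for losses bounded by one. They therefore also cover mechanisms calibrated to a bounded range, such as that of Zheng et al. (2020).

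## 4. Numerical example

Let $d=30$ and $\gamma=0.03$, and let the losses be $1$-Lipschitz with $|h|\le1$. The four estimators below have the same mean. The entries are computed from closed formulas, not simulated.

| Estimator | Pure privacy level | Worst-case $\mathbb E\lVert g\rVert^2$ |
|---|---|---|
| Classical single-point | none | $d^2/\gamma^2=10^6$ |
| Open, Laplace noise of scale $20$ | $0.1$ | $801\cdot10^6$ |
| Open, randomized response | $0.1$ | $\coth^2(0.05)\cdot10^6\approx401\cdot10^6$ |
| Hidden sign (2), $B=1$ | $0.1$ | $10^6$ |

The last guarantee relies on the Lipschitz bound and on the secrecy of $s$. The two open guarantees need only boundedness.

## 5. Conclusion

One secret sign and one released bit per sample suffice for minimax-optimal locally private single-point optimization of smooth strongly convex objectives. Revealing the query points worsens the rate, and pure privacy can cost almost a factor $d$ more than approximate privacy. For nonconvex objectives, the compressed momentum algorithm has optimal dependence on $d$, $\varepsilon$ and $\delta$ at each fixed small accuracy. We have not determined the optimal dependence on the accuracy in the nonconvex case.

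## 6. Appendix

### 6.1 Useful Lemmas

**Lemma 3.** *Let $u$ be uniform on $\mathbb S$.*

*(i) If $a:\mathbb S\to\mathbb R$ is odd and $\lambda$-Lipschitz, then $\mathbb P(|a(u)|>t)\le2e^{-dt^2/(4\lambda^2)}$ for all $t>0$.*

*(ii) For real $l\in[1,d]$, $\mathbb P(u_1\ge\frac12\sqrt{l/d})\ge e^{-4l}$.*

**Proof.** (i) The mean of $a$ is zero. For $d\ge2$, concentration on the sphere (Ledoux, 2001) gives the bound $2e^{-(d-1)t^2/(2\lambda^2)}$, and $d-1\ge d/2$. For $d=1$, the claim follows from $|a|\le\lambda$ and $2e^{-1/4}>1$.

(ii) Write $u=\xi/\|\xi\|$ with $\xi$ standard Gaussian. If $\xi_1\ge\sqrt l$ and $\sum_{j\ge2}\xi_j^2\le2d$, then $u_1\ge\sqrt{l/(3d)}$. By independence and Markov's inequality, this event has probability at least $\frac12(2\pi)^{-1/2}e^{-(\sqrt l+1)^2/2}\ge e^{-4l}$. ∎

**Lemma 4** (van Trees inequality; Gill and Levit, 1995). *Let a model indexed by $\theta\in[-\tau,\tau]^d$ have densities with respect to a probability measure. Suppose they are bounded above and away from zero, and are $C^1$ in $\theta$ with bounded derivatives. If the Fisher information has trace at most $J$ for all $\theta$, then every estimator satisfies*
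$$\sup_\theta\mathbb E_\theta\|\hat\theta-\theta\|^2\ge\frac{d^2}{J+\pi^2d/\tau^2}.$$

This is the multivariate inequality with the prior $\prod_j\tau^{-1}\cos^2(\pi\theta_j/(2\tau))$.

### 6.2 Proof of Lemmas 1–2

**1) Proof of Lemma 1.** The identity $\|g\|^2=V$ is immediate. Let $v$ be uniform on $\mathbb B$. For Lipschitz $\Phi$, the divergence theorem gives
$$\frac d\gamma\,\mathbb E[\Phi(x+\gamma u)u]=\mathbb E\nabla\Phi(x+\gamma v).$$
By (3) and the symmetry of $u$, we have $\mathbb Eg=\frac d\gamma\mathbb E\big[[h(x+\gamma u)]_B\,u\big]$. Apply the identity to $F_i$ and to $h-[h]_B$, whose gradient is $\nabla h\,\mathbf 1\{|h|>B\}$ almost everywhere. This yields
$$\mathbb Eg=\mathbb E\nabla F_i(x+\gamma v)-\mathbb E\big[\nabla h(x+\gamma v)\mathbf 1\{|h(x+\gamma v)|>B\}\big].$$
The first term is within $M\gamma$ of $\nabla F_i(x)$. The second has norm at most $L(G/B)^p$ by Markov's inequality, and it vanishes for $p=\infty$. ∎

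**2) Proof of Lemma 2.** Stack the agents' vectors as rows of matrices $\mathbf X_t,\hat{\mathbf X}_t,\bar{\mathbf X}_t$. Since $\|m_{i,t}\|\le\sqrt V/(1-\beta)$,
$$\|\mathbf X_{t+1/2}-\mathbf X_t\|_F\le D:=\alpha\sqrt{nV}.$$
Put $\mathbf E_t=\mathbf X_{t+1/2}-\hat{\mathbf X}_{t+1}$, $c_t=(\mathbb E\|\mathbf X_t-\bar{\mathbf X}_t\|_F^2)^{1/2}$ and $e_t=(\mathbb E\|\mathbf E_t\|_F^2)^{1/2}$. The updates give
$$\mathbf X_{t+1}=\mathbf X_{t+1/2}-\gamma_x(\mathbf I-\mathbf W)(\mathbf X_{t+1/2}-\mathbf E_t),$$
$$\mathbf X_{t+3/2}-\hat{\mathbf X}_{t+1}=(\mathbf X_{t+3/2}-\mathbf X_{t+1})+(\mathbf X_{t+1}-\mathbf X_{t+1/2})+\mathbf E_t .$$
We have $\|\mathbf I-\mathbf W\|\le2$ and $\sqrt{1-\omega}\le1-\omega/2$. Also, $\mathbf I-\gamma_x(\mathbf I-\mathbf W)$ has norm at most $1-\gamma_x\rho$ on $\mathbf 1^\perp$. Minkowski's inequality now yields
$$c_{t+1}\le(1-\gamma_x\rho)c_t+D+2\gamma_xe_t,$$
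$$e_{t+1}\le(1-\omega/2)e_t+D+2\gamma_x(c_t+D+e_t).$$

We claim that $c_t\le2D/(\gamma_x\rho)$ and $e_t\le D/(2\gamma_x)$. This holds at $t=0$, since $c_0=0$ and $e_0\le D$. Substitute the claimed bounds on the right. In the first recursion, the contraction removes $2D$ and the other terms add $2D$. In the second, it removes $8D/\rho$ and the other terms add $2D+2\gamma_xD+4D/\rho\le7D/\rho$. The claim follows by induction, and the bound on $c_t$ is the lemma. ∎

### 6.3 Proof of Theorem 1

Let $\lambda=\gamma L/B$, so that $\lambda\le\frac\varepsilon3\sqrt{d/k}$. Clipping is $1$-Lipschitz. Hence, for every $L$-Lipschitz $h$, the function $a_h$ in (3) is odd, $\lambda$-Lipschitz and bounded by $\lambda$. Given $u$, the value $z\in\{-1,1\}$ has probability $(1+za_h(u))/2$.

Fix $h,h'$, and call $u$ *good* if $|a_h(u)|\le\varepsilon/3$ and $|a_{h'}(u)|\le\varepsilon/3$. For good $u$, the likelihood ratio of $z$ is at most
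$$\frac{1+\varepsilon/3}{1-\varepsilon/3}\le1+\varepsilon\le e^\varepsilon .$$
If $k=d$, every $u$ is good. Otherwise $k=4\log(4/\delta)$, and by Lemma 3(i) the probability that $u$ is not good is at most
$$4e^{-d\varepsilon^2/(36\lambda^2)}\le4e^{-k/4}=\delta .$$
The law of $u$ does not depend on the sample, so (1) follows.

All iterates and messages of Algorithm 1 are functions of the releases $(u_{i,t},z_{i,t})$ and of the compressor's randomness. It is therefore a private protocol. ∎

### 6.4 Proof of Theorem 2 and Corollary 1

As in Singh et al. (2021), set $\tilde x_t=\bar x_t-\alpha\beta^2\bar m_{t-1}$. The consensus step preserves averages, so
$$\tilde x_{t+1}=\bar x_t-\alpha\beta\bar m_t-\alpha(1-\beta)\bar g_t=\tilde x_t-\alpha\bar g_t .$$
Moreover, $\|\tilde x_t-\bar x_t\|\le\alpha\sqrt V/(1-\beta)$. Lemma 2 then gives $\frac1n\sum_i\mathbb E\|x_{i,t}-\tilde x_t\|^2\le\Gamma^2\alpha^2V$.

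Let $\mathbb E_t$ denote expectation given the past before round $t$. By Lemma 1 and Assumption 3,
$$\mathbb E\|\mathbb E_t\bar g_t-\nabla f(\tilde x_t)\|^2\le2b^2+2M^2\Gamma^2\alpha^2V .$$
The $g_{i,t}$ are conditionally independent, so $\mathbb E_t\|\bar g_t\|^2\le\|\mathbb E_t\bar g_t\|^2+V/n$. Smoothness and $\alpha M\le1$ imply
$$\mathbb E_tf(\tilde x_{t+1})\le f(\tilde x_t)-\frac\alpha2\|\nabla f(\tilde x_t)\|^2+\frac\alpha2\|\mathbb E_t\bar g_t-\nabla f(\tilde x_t)\|^2+\frac{M\alpha^2V}{2n}.$$
Summing and using $|f|\le G$, we get
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\tilde x_t)\|^2\le\frac{4G}{\alpha T}+\frac{M\alpha V}n+2b^2+2M^2\Gamma^2\alpha^2V .$$
Since $\|\nabla f(\bar x_t)\|^2\le2\|\nabla f(\tilde x_t)\|^2+2M^2\Gamma^2\alpha^2V$, (5) follows.

With the parameters of Corollary 1, the right side of (5) is at most
$$8/T+10\sqrt{V/(nT)}+16\gamma^2+6\Gamma^2n/T.$$
By (7), $V/(nT)=\max\{\gamma^4,\,9dk/(nT\varepsilon^2)\}$. This proves the corollary. ∎

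### 6.5 Auxiliary Results

The lower bounds use three known devices: localized perturbations of a quadratic (Shamir, 2013), rare large values under a moment constraint (Duchi et al., 2018), and Fisher information under privacy (Barnes et al., 2020). The additional step is to choose the samples so that the likelihood of every single-point release is exactly affine in the unknown parameter. Privacy then controls its slope.

**1) Hard objectives.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Define $\sigma:\mathbb R^d\to\mathbb R^d$ and $F_0$ by
$$\text{sc:}\quad \sigma(x)=x,\qquad F_0(x)=\mu\|x\|^2\chi(\|x\|^2);$$
$$\text{nc:}\quad \sigma_j(x)=\frac{\sin(\sqrt d\,x_j)}{\sqrt d},\qquad F_0(x)=-\frac{2\mu}d\sum_{j=1}^d\cos(\sqrt d\,x_j).$$
In both cases, $\nabla F_0(x)=2\mu\sigma(x)$ at every allowed output $x$. Choose an absolute $\mu_0\le1/6$ so that $|F_0|\le1/4$, $\|\nabla F_0\|\le1/2$ and $\|\nabla^2F_0\|\le1/2$ whenever $\mu\le\mu_0$.

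For $r\in(0,1]$, let
$$\psi(x)=\chi\big(\|\sigma(x)\|^2/r^2\big)\,\sigma(x),\qquad F_\theta=F_0-\langle\theta,\psi\rangle .$$
Write $\partial$ for the Jacobian. In both cases,
$$\|\partial\sigma\|\le1,\quad \big\|\nabla\|\sigma\|^2\big\|\le2\|\sigma\|,\quad \big\|\nabla^2\|\sigma\|^2\big\|\le2,\quad \|\nabla^2\langle\theta,\sigma\rangle\|\le\sqrt d\,\|\theta\|_\infty .$$
The cutoff factor in $\psi$ vanishes unless $\|\sigma\|\le2r$. Its gradient and Hessian are therefore $\mathcal O(1/r)$ and $\mathcal O(1/r^2)$. By the product rule, there is an absolute $C_1\ge4$ with
$$\|\psi\|\le2r,\qquad\|\partial\psi\|\le C_1,\qquad\|\nabla^2\langle\theta,\psi\rangle\|\le C_1\sqrt d\,\|\theta\|_\infty/r .$$
Set $\tau=\mu r/(C_1\sqrt d)$ and restrict $\theta$ to $[-\tau,\tau]^d$. Then
$$\|\theta\|\le\mu r/4,\qquad\|\nabla\langle\theta,\psi\rangle\|\le\mu r,\qquad\|\nabla^2\langle\theta,\psi\rangle\|\le\mu. \tag{10}$$
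Thus $F_\theta$ satisfies Assumption 3. In the case sc, it is $\mu$-strongly convex on $\mathbb B$ and is stationary at $\theta/(2\mu)\in r\mathbb B$.

**Lemma 5.** *There is a map $\hat\theta$, not depending on $\theta$, such that $\|\hat\theta(x)-\theta\|\le2\|\nabla F_\theta(x)\|$ for every allowed output $x$.*

**Proof.** If $\|\sigma(x)\|>r$, put $\hat\theta=0$. By (10), $\|\nabla F_\theta(x)\|\ge\mu r\ge\|\theta\|$.

Otherwise $\partial_jF_\theta=2\mu\sigma_j-\theta_j\sigma_j'$, where $\sigma_j'=\partial_j\sigma_j$. If $|\sigma_j'|\ge1/2$, put $\hat\theta_j=2\mu\sigma_j/\sigma_j'$, so that $|\hat\theta_j-\theta_j|\le2|\partial_jF_\theta|$. If $|\sigma_j'|<1/2$, which happens only in the case nc, put $\hat\theta_j=0$. Then $|\partial_jF_\theta|\ge\mu\sqrt{3/d}-\tau/2\ge\tau\ge|\theta_j|$. ∎

**2) Hard samples.** For $|\phi|\le1/6$, the density $(1+3\phi y)/2$ on $[-1,1]$ has mean $\phi$ and is at least $1/4$. The $\phi$-derivative of its distribution function is at most $3/4$ in absolute value. Its quantile function $Q_\phi$ is therefore $3$-Lipschitz in $\phi$.

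Let $q=r/2$ and $H=r^{-1/p}\ge1$, and let $U$ be uniform on $(0,1)$. Call a function $\phi:\mathbb R^d\to[-1/6,1/6]$ *admissible* if $3H\phi$ is $1$-Lipschitz. In that case, every realization of
$$h^\phi(x)=H\,Q_{\phi(x)}(U)$$
is $1$-Lipschitz. By (10), the function $\phi_\theta=-\langle\theta,\psi\rangle/(qH)$ satisfies $|\phi_\theta|\le\mu$, and $3H\phi_\theta$ is $6\mu$-Lipschitz. So $\phi_\theta$ is admissible.

Give every agent the sample distribution
$$h=\begin{cases}h_*:=F_0/(1-q)&\text{with probability }1-q,\\ h^{\phi_\theta}&\text{with probability }q.\end{cases} \tag{11}$$
Its mean is $F_0+qH\phi_\theta=F_\theta$, and all its realizations are $1$-Lipschitz. For finite $p$ we have $\mathbb E|h(x)|^p\le2^{-p}+qH^p\le1$, and for $p=\infty$ we have $|h|\le1$. The problem thus belongs to the required class.

**3) Information in one release.**

**Lemma 6.** *Let $\delta\le\varepsilon^3$, and apply an $(\varepsilon,\delta)$-private single-point randomizer to (11). For an absolute constant $C$, the Fisher information $I(\theta)$ of its release satisfies:*

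*(i) $\operatorname{tr}I(\theta)\le Cr^{2/p}(r^2+r\delta)$;*

*(ii) $\operatorname{tr}I(\theta)\le Cr^{2/p}(r^2\varepsilon^2+r\delta)$ if the randomizer is open;*

*(iii) $\operatorname{tr}I(\theta)\le Cd\varepsilon^2/k$ if $r=1$.*

**Proof.** Consider a reference experiment. The query $w$ is drawn as in the randomizer, $Y$ is independent and uniform on $[-1,1]$, and $Z\sim K(\cdot\mid w,HY)$. Denote its expectation by $\mathbb E_\circ$ and the law of $Z$ by $P_\circ$. This is the law of the release on input $h^\phi$ with $\phi\equiv0$.

On input $h^\phi$ with $\phi$ admissible, the triple $(w,h^\phi(w)/H,Z)$ has density $1+3Y\phi(w)$ relative to the reference experiment. So the law of $Z$ has density $1+\ell_\phi$ relative to $P_\circ$, where
$$\ell_\phi=3\,\mathbb E_\circ[Y\phi(w)\mid Z],\qquad|\ell_\phi|\le1/2 .$$
Inequality (1) extends to mixtures of Lipschitz inputs. Apply it to the event $\{1+\ell_\phi>e^\varepsilon\}$ and use $e^\varepsilon-1\le2\varepsilon$. This gives
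$$\mathbb E_\circ(\ell_\phi-2\varepsilon)_+\le\delta\qquad\text{for every admissible }\phi. \tag{12}$$

Let $A=3\,\mathbb E_\circ[Y\psi(w)\mid Z]$, so that $\|A\|\le6r$ and $\mathbb E_\circ A=0$. Let $\mathsf p_*$ and $\mathsf p_\circ$ be the densities of $P_{h_*}$ and $P_\circ$ relative to their sum. Under (11), the release has density
$$\mathsf p_\theta=(1-q)\mathsf p_*+q(1+\ell_{\phi_\theta})\mathsf p_\circ=(1-q)\mathsf p_*+q\,\mathsf p_\circ-\frac{\langle\theta,A\rangle}H\,\mathsf p_\circ. \tag{13}$$
Consequently $\mathsf p_\theta\ge(\mathsf p_*+q\mathsf p_\circ)/2$ and
$$\operatorname{tr}I(\theta)=H^{-2}\,\mathbb E_\circ\big[\|A\|^2\mathsf p_\circ/\mathsf p_\theta\big].$$

Let $\Omega=\{\mathsf p_\circ>6\mathsf p_*\}$. Privacy gives $P_\circ(\Omega)\le eP_{h_*}(\Omega)+\delta\le P_\circ(\Omega)/2+\delta$, so $P_\circ(\Omega)\le2\delta$. The ratio $\mathsf p_\circ/\mathsf p_\theta$ is at most $12$ outside $\Omega$ and at most $4/r$ on $\Omega$. Hence
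$$\operatorname{tr}I(\theta)\le r^{2/p}\big(12\,\mathbb E_\circ\|A\|^2+288\,r\delta\big). \tag{14}$$

**(i)** Insert $\|A\|\le6r$ into (14).

**(ii)** Let $\ell$ denote $\ell_\phi$ for the constant $\phi=1/6$. Since $w$ is a function of $Z$, we have $A=6\psi(w)\ell$. Applying (12) to the constants $\pm1/6$ gives $\mathbb E_\circ(|\ell|-2\varepsilon)_+\le2\delta$. As $|\ell|\le1/2$, we also have $\ell^2\le8\varepsilon^2+(|\ell|-2\varepsilon)_+$. Thus
$$\mathbb E_\circ\|A\|^2\le144r^2(8\varepsilon^2+2\delta)\le1440\,r^2\varepsilon^2,$$
and (14) gives the claim.

**(iii)** Here $H=1$. For every $v\in\mathbb S$, the function $\phi=\langle v,\psi\rangle/(3C_1)$ is admissible, and $\ell_\phi=\langle v,A\rangle/(3C_1)$. Put $S=\|A\|/(3C_1)\le1/2$. Averaging (12) over a uniform $v$ and using rotation invariance gives
$$\mathbb E_\circ\mathbb E_v(Sv_1-2\varepsilon)_+\le\delta .$$
Let $l=\min\{d,\,1+\frac1{12}\log(1/\delta)\}$ and $t=\frac12\sqrt{l/d}$. Then $l\ge k/48$ and $\delta e^{4l}\le e^4\delta^{2/3}\le e^4\varepsilon^2$.

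On the event $\{St\ge4\varepsilon\}$, Lemma 3(ii) bounds the inner expectation below by $e^{-4l}St/2$. Therefore $\mathbb E_\circ[S\,\mathbf 1\{St\ge4\varepsilon\}]\le2\delta e^{4l}/t$. Since $S\le1/2$ and $t\le1$,
$$\mathbb E_\circ S^2\le\frac{16\varepsilon^2}{t^2}+\frac{\delta e^{4l}}t\le\frac{(16+e^4)\varepsilon^2}{t^2}\le192(16+e^4)\frac{d\varepsilon^2}k .$$
Insert this into (14) and use $\delta\le\varepsilon^2\le d\varepsilon^2/k$. ∎

### 6.6 Proof of Theorem 3 and Corollary 2

**(i) Lower bounds.** Run any private protocol on (11), and include its public randomness in the transcript. By (13), the likelihood of the transcript relative to $\theta=0$ is a product of $N$ factors. Each is affine in $\theta$ and takes values in $[1/2,3/2]$, so Lemma 4 applies.

The scores of the steps are martingale differences, because $\mathbb E_\circ A=0$. If $J_1$ bounds the trace of the information of every step, the transcript therefore has trace at most $NJ_1$. Lemmas 4 and 5 give
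$$\sup_\theta\mathbb E\|\nabla F_\theta(x_{\rm out})\|^2\ge\frac14\cdot\frac{d^2}{NJ_1+\pi^2C_1^2d^2/(\mu r)^2}\ge c\min\Big\{r^2,\frac{d^2}{NJ_1}\Big\}, \tag{15}$$
where $c>0$ depends only on $\mu$. We make three choices of $r$.

- Take $r=\min\{1,(d^2/N)^{1/(4+2/p)}\}$. Then $\delta\le1/N\le r$, and Lemma 6(i) allows $J_1=2Cr^{2+2/p}$. So (15) is at least a constant times $r^2=\min\{1,(d^2/N)^{p/(2p+1)}\}$.
- Take $r=1$. By Lemma 6(iii), (15) is at least a constant times $\min\{1,dk/(N\varepsilon^2)\}$.
- For an open protocol, take $r=\min\{1,(d^2/(N\varepsilon^2))^{1/(4+2/p)}\}$. Then $r\varepsilon^2\ge\min\{\varepsilon^2,1/N\}\ge\delta$, and Lemma 6(ii) allows $J_1=2Cr^{2+2/p}\varepsilon^2$. Again (15) is at least a constant times $r^2$.

The first two choices give the lower bound in (8), and the third gives that in (9). The argument covers both classes.

**(ii) Upper bounds.** Since $\|\nabla f\|\le1$, the bound $1$ always holds. Let $x^*\in\mathbb B$ be the stationary point and start at $x_0=0$. At step $t$, select an agent uniformly at random and obtain $g_t$ at $x_t$. Let $x_{t+1}$ be the projection of $x_t-\eta_tg_t$ onto $\mathbb B$, with $\eta_t=2/(\mu(t+2))$.

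Write $\Delta_t=\mathbb E\|x_t-x^*\|^2$. Strong convexity, Lemma 1 and Young's inequality give
$$\Delta_{t+1}\le(1-\mu\eta_t)\Delta_t+\eta_tb^2/\mu+\eta_t^2V .$$
Multiplying by $(t+1)(t+2)$ and summing over $t<N$ yields
$$\mathbb E\|\nabla f(x_N)\|^2\le\Delta_N\le(b^2+4V/N)/\mu^2. \tag{16}$$
For $N\ge d^2$, take $\gamma=(d^2/N)^{1/(4+2/p)}$ and $B$ as in (6). Then (7) and (16) give the upper bound in (8).

For an open protocol, modify (2) as follows: fix $s=1$, clip the observed value at $\gamma^{-1/p}$, and take $B=3\gamma^{-1/p}/\varepsilon$. Now $|\mathbb E[z\mid u,h]|\le\varepsilon/3$, so this randomizer is $(\varepsilon,0)$-private. For $\gamma\le1$, the proof of Lemma 1 gives bias at most $2\gamma$ and $V=9d^2\gamma^{-2-2/p}/\varepsilon^2$. For $N\varepsilon^2\ge d^2$, the choice $\gamma=(d^2/(N\varepsilon^2))^{1/(4+2/p)}$ in (16) gives the upper bound in (9).

**(iii) Corollary 2.** If $N\le d^2/\varepsilon^2$, then $\delta\le\varepsilon^3/d^2\le\min\{\varepsilon^3,1/N\}$, so Theorem 3 applies with $\mu=\mu_0$. It bounds $\mathcal R_{\rm nc}$ below by an absolute constant for $N\le\max\{d^2,dk/\varepsilon^2\}$. It does the same for $\mathcal R_{\rm nc}^{\rm open}$ for $N\le d^2/\varepsilon^2$. These are the claimed lower bounds.

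For the upper bounds, output $\bar x_t$ at a uniformly random $t<T$. Corollary 1 reaches the target with $N=\mathcal O(d^2+dk/\varepsilon^2)$. The proof of Theorem 2 uses only the norm, bias and conditional independence of the estimators, so it also applies to the open estimator of part (ii). With a small constant $\gamma$ and $\alpha=\min\{1,\sqrt{n/(TV)}\}$, it reaches the target with $N=\mathcal O(d^2/\varepsilon^2)$. ∎
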